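# The Cost of Summing the Two Directions in Proximal Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several self-adaptive algorithms for the proximal split feasibility problem move along the sum of two residual directions. We show that, on consistent problems with large $\|A\|$, this costs a factor of order $\|A\|$ in the worst-case number of iterations, whatever step sizes, inertia and anchoring weights are used. For deterministic methods in $\ell^2$, we find the exact minimax distance to the constraint set after $N$ evaluations of the sum, both for affine problems and for a convex constraint with an arbitrary convex second function. For two convex sets we find it asymptotically. We also prove that, up to absolute constants, one evaluation of the two directions separately is worth $\|A\|$ evaluations of their sum when $\|A\|\ge\sqrt2$.

**Keywords.** Proximal split feasibility problem; Self-adaptive step size; Inertial method; Oracle complexity; Lower bound

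**MSC.** 47J25; 65K05; 90C25; 90C60

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $f$ and $g$ be proper lower semicontinuous convex functions on $H_1$ and $H_2$. Fix $\lambda>0$ and write $f_\lambda,g_\lambda$ for the Moreau envelopes. The *proximal split feasibility problem* is
$$\min_{x\in H_1} f(x)+g_\lambda(Ax). \tag{1.1}$$
We treat *consistent* problems, meaning that $\Gamma=\{x\in\arg\min f:Ax\in\arg\min g\}$ is nonempty. Then $\Gamma$ is the solution set of (1.1). When $f=\iota_C$ and $g=\iota_Q$ are indicators of closed convex sets, the task is to find $x\in C$ with $Ax\in Q$, which is the split feasibility problem.

The residuals are $l(x)=\frac12\|(I-\mathrm{prox}_{\lambda f})x\|^2$ and $h(x)=\frac12\|(I-\mathrm{prox}_{\lambda g})Ax\|^2$. We call
$$G(x)=(I-\mathrm{prox}_{\lambda f})x+A^*(I-\mathrm{prox}_{\lambda g})Ax \tag{1.2}$$
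the *summed direction*. It is written $\nabla h+\nabla l$ in [10, 15].

Byrne's CQ algorithm [3] handles the two constraints one after the other and needs a bound on $\|A\|$. López *et al.* [9] removed this need with a self-adaptive step, and Moudafi and Thakur [11] extended that idea to (1.1). Shehu and Iyiola [15] simplified the step-size condition by moving along $G$. Mamat, Suparatulatorn and Cholamjiak [10] added an anchor $u$:
$$\begin{cases} y_n=x_n+\beta_n(x_n-x_{n-1}),\\ z_n=y_n-\rho_n\dfrac{h(y_n)+l(y_n)}{\|G(y_n)\|^2}\,G(y_n),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)z_n.\end{cases} \tag{1.3}$$
For consistent problems they proved strong convergence to $P_\Gamma u$, under conditions on $\alpha_n,\beta_n,\rho_n$ that do not involve $\|A\|$.

**Remark 1.1.** Replacing $(A,Q)$ by $(sA,sQ)$, $s>0$, changes neither the split feasibility problem nor the iterates of [9]. It does change the balance of the two terms in (1.2). We ask whether any rule for the parameters of (1.3), or any longer memory, can compensate for this.

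The closest earlier results concern a whole objective. Exact oracle complexities were found by Nemirovsky [12] for linear equations, by Kim and Fessler [8] and Drori [4] for smooth convex functions, and by Jang, Das Gupta and Ryu [6] for composite functions. They do not tell us how the error is divided between $h$ and $l$. By scaling, one would hope for $h=O(\|A\|^2R^2/N^2)$ and $l=O(R^2/N^2)$ after $N$ steps, where $R=\operatorname{dist}(u,\Gamma)$. Separate access to the two directions does give these rates. Woodworth and Srebro [16] prove lower bounds for sums whose terms are accessed separately. Kelner *et al.* [7] use only the summed gradient and get a polylogarithmic dependence on the ratio of scales, but their terms are strongly convex on mutually orthogonal subspaces.

In this paper we answer the question in Remark 1.1 negatively and determine the loss. Let $L>1$ bound the constant (2.1) below, which lies between $\|A\|^2$ and $1+\|A\|^2$. For $f=\iota_C$ and $H_1=\ell^2$, the smallest distance to $C$ that a deterministic method can guarantee after $N$ evaluations of $G$ is
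$$R\sqrt{\frac{L-1}{L-1+\sigma_N}},\qquad \sigma_N=\begin{cases}4N^2&\text{for affine } C,Q,\\ (2+o(1))N^2&\text{for convex } C,Q,\\ 4\tau_N^2=(1+o(1))N^2&\text{for convex } C\text{ and arbitrary } g.\end{cases}$$
Here $\tau_N$ is Nesterov's sequence (Theorem 3.4). In the hard examples, which depend on $N$, the set $C$ is a hyperplane and the first $N$ steps of (1.3) run exactly parallel to it.

Occasional projections do not remove the loss (Theorem 3.5). With a fixed number of them, large $\|A\|$ and small $\varepsilon$, solving (1.1) to accuracy $\varepsilon$ takes order $\|A\|^2R/\sqrt{\lambda\varepsilon}$ evaluations of $G$ in the worst case (Corollary 3.6). The accelerated CQ method needs only order $\|A\|R/\sqrt{\lambda\varepsilon}$ steps. An explicit example is given in Section 4.

## 2. Preliminaries and Lemmas

Put
$$\varphi=\lambda(f_\lambda-\min f),\qquad \psi=\lambda(g_\lambda\circ A-\min g),\qquad \Phi=\varphi+\psi .$$
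The two terms of (1.2) are $\nabla\varphi$ and $\nabla\psi$, so $G=\nabla\Phi$. If $f$ and $g$ are indicators, then $\varphi=l$ and $\psi=h$.

Let $P$ be the orthogonal projection onto the closed linear span of the range of $\nabla\varphi$. When $f=\iota_C$ with $C$ affine, this span is the normal space of $C$. We measure the size of a problem by
$$\|P+A^*A\|\in\big[\|A\|^2,\ 1+\|A\|^2\big]. \tag{2.1}$$
Throughout, $L>1$ and $K=L-1$. Let $\mathcal P_4$ be the class of consistent problems with $\|P+A^*A\|\le L$. Its subclasses $\mathcal P_1\subset\mathcal P_2\subset\mathcal P_3$ are as follows.

- In $\mathcal P_3$, the function $f$ is an indicator.
- In $\mathcal P_2$, both $f$ and $g$ are indicators.
- In $\mathcal P_1$, both are indicators of affine sets.

A *summed call* at $y$ returns $G(y)$ and the numbers $h(y)$, $l(y)$, $\varphi(y)$, $\psi(y)$, $\|\nabla\psi(y)\|$. A *separate call* also returns the vectors $\nabla\varphi(y)$ and $\nabla\psi(y)$. A *method* is a deterministic rule that is given $L$, $\lambda$ and a starting point $u$, makes calls at adaptively chosen points of $H_1$, and outputs a point $\hat x$. We write $R=\operatorname{dist}(u,\Gamma)$ and define
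$$\mathcal E_N(\mathcal P_i)=\inf\sup\frac{\sqrt{2l(\hat x)}}{R}.$$
The infimum is over methods with at most $N$ summed calls and no separate calls. The supremum is over problems in $\mathcal P_i$ with $H_1=\ell^2$ and points $u\notin\Gamma$. If $f=\iota_C$, the numerator is $\operatorname{dist}(\hat x,C)$.

We also use
$$\epsilon(\sigma)=\sqrt{\frac K{K+\sigma}},\qquad \chi_N=\sum_{j=1}^N\frac1j,\qquad s_N=2(N+1)\big(\sqrt{N+\chi_N}+\sqrt{\chi_N}\big)^2,$$
and the sequence given by $\tau_0=0$, $\tau_k>0$ and $\tau_k^2-\tau_k=\tau_{k-1}^2$. Note that $s_N\sim2N^2$ and $2\tau_N\sim N$. For $N\ge1$ we have $2\tau_N\ge N+1$ and $\sum_{k\le N}\tau_k=\tau_N^2$.

**Lemma 2.1** ([1, 13]). *If $\Psi$ is convex and $\nabla\Psi$ is $\beta$-Lipschitz, then*
$$\frac1{2\beta}\|\nabla\Psi(x)-\nabla\Psi(y)\|^2\le\Psi(x)-\Psi(y)-\langle\nabla\Psi(y),x-y\rangle\le\frac\beta2\|x-y\|^2 .$$

**Lemma 2.2.** *Take a problem in $\mathcal P_4$, $x^*\in\Gamma$ and $y\in H_1$. Put*
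$$w(y)=\nabla\varphi(y)-\frac1LPG(y),\qquad W(y)=h(y)+l(y)-\frac1{2L}\|G(y)\|^2 .$$

(i) *$G$ is $L$-Lipschitz, $h+l\le\Phi$, and $\langle G(y),y-x^*\rangle\ge\Phi(y)+h(y)+l(y)$.*

(ii) *$W(y)\ge\frac L{2K}\|w(y)\|^2$.*

(iii) *If $f=\iota_C$, then $\operatorname{dist}(y-G(y)/L,\,C)\le\|w(y)\|$.*

*Proof.* The function $\varphi$ is invariant under translations by $\ker P$. Hence $\Phi=\Psi\circ\mathbf A$, where
$$\mathbf Ax=(Px,Ax),\qquad \Psi(x,v)=\varphi(x)+\lambda(g_\lambda(v)-\min g).$$
Here $\|\mathbf A\|^2\le L$ and $\nabla\Psi$ is nonexpansive. The vector $r=\nabla\Psi(\mathbf Ay)$ satisfies $\mathbf A^*r=G(y)$ and $\frac12\|r\|^2=h(y)+l(y)$. Applying Lemma 2.1 to $\mathbf Ay$ and $\mathbf Ax^*$, in both orders, gives (i).

The operator $X=I-\mathbf A\mathbf A^*/L$ is positive semidefinite. Write $w=w(y)$ and $\omega=(w,0)$. Since $Pw=w$,
$$\langle r,Xr\rangle=2W(y),\qquad\langle\omega,Xr\rangle=\|w\|^2,\qquad\langle\omega,X\omega\rangle=\frac KL\|w\|^2 .$$
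The Cauchy–Schwarz inequality for $X$ gives (ii).

Finally, $y-G(y)/L-w=P_Cy-(I-P)G(y)/L$ belongs to $C$, because $C+\ker P=C$. This proves (iii). □

The next lemma is the usual resisting-oracle argument (compare [12, 16]).

**Lemma 2.3.** *Let $N,m\ge0$ and $b\ge1$ be integers, and let $J=N+bm$. Take a problem in $\mathcal P_i$, $i\le3$, on $\mathbb R^d$, a point $u$, and subspaces $\{0\}=E_0\subset\dots\subset E_J$. Suppose that $G(u+E_j)\subset E_{j+1}$ for $j<J$. If $m\ge1$, suppose also that $\nabla\varphi(u+E_j)\subset E_{j+b}$ for $j\le J-b$.*

*Then, for every method with at most $N$ summed and $m$ separate calls, there are a problem in $\mathcal P_i$ on $\ell^2$ and a starting point, with the same $R$, for which the values of $h$, $l$ and the objective (1.1) at the output equal those of the original problem at some point of $u+E_J$.*

*Proof.* For a linear isometry $U:\mathbb R^d\to\ell^2$ put $\Pi x=u+U^*x$. Consider the data $f\circ\Pi$, $g(\cdot+Au)$ and $AU^*$, with starting point $0$. This problem lies in $\mathcal P_i$ and has the same $R$. Its directions at $x$ are $U\nabla\varphi(\Pi x)$ and $U\nabla\psi(\Pi x)$. Its objective and scalar answers at $x$ are those of the original problem at $\Pi x$.

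We construct $U$ while the method runs, starting on $E_0$. Whenever we extend $U$, we take the new part of its range orthogonal to the old range and to all points submitted so far.

Suppose that $U$ is defined on $E_j$ and the method submits $y$. For every completion obeying our rule, $U(E_j^\perp)\perp y$. Thus $\Pi y$ is already determined and lies in $u+E_j$. Extend $U$ to $E_{j+1}$ for a summed call, or to $E_{j+b}$ for a separate call. This determines the answer. At the end, treat $\hat x$ as a submitted point and complete $U$. Then $\Pi\hat x\in u+E_J$. □

## 3. Main Results

We begin with the examples. In each of them, the component of $\nabla\psi$ normal to $C$ cancels $\nabla\varphi$ at every point that the first $N$ calls can reach.

**Theorem 3.1.** *Let $L>1$, $N\ge1$ and $i\in\{1,2,3\}$. In $\mathbb R^{N+1}=\{(x,t):x\in\mathbb R^N,\ t\in\mathbb R\}$ put $C=\{t=0\}$ and $E_k=\operatorname{span}\{e_1,\dots,e_k\}$. There are a problem in $\mathcal P_i$ with $f=\iota_C$ and a point $u$ such that*
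$$G(u+E_{k-1})\subset E_k\qquad(1\le k\le N), \tag{3.1}$$
*and $\delta=\operatorname{dist}(u,C)$ satisfies*
$$\frac\delta R=\epsilon(4N^2)\ \ (i=1),\qquad \frac\delta R\ge\epsilon(s_N)\ \ (i=2),\qquad\frac\delta R=\epsilon(4\tau_N^2)\ \ (i=3).$$
*In particular, if (1.3) starts from $x_0=x_1=u$ with any real $\alpha_n,\beta_n,\rho_n$, then $\operatorname{dist}(x_n,C)=\delta$ for all $n\le N+1$.*

*Proof.* The last statement follows from (3.1), since induction gives $x_{n+1}\in u+E_n$. In all three cases $P(x,t)=(0,t)$.

*Case 1: affine sets.* We use a tridiagonal chain, as in [12, 13], with weights fitted to the hyperplane. Let $\delta=\sqrt{K/(4N)}$, $u=(1,\dots,1,\delta)$, and
$$d_k=\frac{e_k}{2(2k-1)}-\frac{e_{k+1}}{2(2k+1)}\quad(k<N),\qquad d_N=\frac{e_N}{2(2N-1)}-\frac\delta Le_{N+1}.$$
Direct calculation gives
$$\langle d_k,u\rangle=\frac1{4k(2k-1)}+\frac1{4k(2k+1)}\quad(k<N),\qquad \langle d_N,u\rangle=\frac1{4N(2N-1)}+\frac{\delta^2}{LK}.$$
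Let $Q=\{0\}\subset\mathbb R^N$ and $(Ay)_k=\sqrt{L/\langle d_k,u\rangle}\,\langle d_k,y\rangle$. For $y=(x,t)$, the Cauchy–Schwarz inequality yields
$$\frac{(Ay)_k^2}L\le\frac k{2k-1}x_k^2+\frac k{2k+1}x_{k+1}^2\quad(k<N),\qquad\frac{(Ay)_N^2}L\le\frac N{2N-1}x_N^2+\frac KLt^2 .$$
Summing gives $\|Ay\|^2\le L\|x\|^2+Kt^2$, so $\|P+A^*A\|\le L$.

The map $G=P+A^*A$ is tridiagonal, and
$$G(u)=\delta e_{N+1}+L\sum_kd_k=\frac L2e_1 .$$
This proves (3.1). Also $\Gamma=\{0\}$, so $R^2=N+\delta^2$ and $\delta/R=\epsilon(4N^2)$.

*Common setting for Cases 2 and 3.* Given $c>0$ and $\xi\in(0,\infty)^N$, put
$$\eta=\sqrt{c/L},\qquad\delta=\sqrt K\,\eta,\qquad u=(\xi/\sqrt L,\ \delta),\qquad A_0(x,t)=(\sqrt L\,x,\ \sqrt K\,t).$$
Then $P+A_0^*A_0=LI$. In both cases we shall have $\Gamma=\{(x,0):x\le0\}$. Hence $R=\|u\|$ and
$$\delta/R=\epsilon(\|\xi\|^2/c). \tag{3.2}$$
Fix $y\in u+E_{k-1}$. Then $A_0y=(\bar y,K\eta)$ with $\bar y_j=\xi_j$ for $j\ge k$. To prove (3.1), it suffices to show that the $\mathbb R^{N+1}$-component of $(I-\mathrm{prox}_{\lambda g})Ay$ has the form
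$$(s,-\eta),\qquad s\in\operatorname{span}\{e_1,\dots,e_k\}. \tag{3.3}$$
Indeed, this gives $G(y)=(\sqrt L\,s,\ \delta-\sqrt K\eta)=(\sqrt L\,s,0)$.

*Case 2: convex sets.* Put
$$c=\frac1{N+1},\qquad\nu_j=\frac1j-c\quad(1\le j\le N+1),\qquad\mu=\frac12\sqrt{\frac{N+\chi_N}{\chi_N}} .$$
For $i\le N$ and $i\le j\le N+1$ define
$$\kappa_{ji}=1-\frac{(\nu_j/\nu_i)^\mu}{2\mu+1}.$$
These numbers increase strictly with $j$, and $\kappa_{N+1,i}=1$. Let $V\subset L^2(0,1)$ be the span of the functions
$$v_j(\omega)=\sqrt{1+1/\mu}\,\max\{0,\,1-(\omega/\nu_j)^\mu\},\qquad 1\le j\le N.$$
Integration gives $\langle v_i,v_j\rangle=\nu_j\kappa_{ji}$ for $i\le j\le N$. Define
$$\gamma_j=\sqrt{\nu_j(\kappa_{j+1,j}-\kappa_{jj})},\qquad\xi_j=\frac1{j\gamma_j},$$
so that $\gamma_j\xi_j=\nu_j+c$. Take $H_2=\mathbb R^{N+1}\times V$, $Ay=(A_0y,0)$, and the polyhedron
$$Q=\{(x,t,v):\ t\le L\eta,\ \ \gamma_jx_j+\langle v_j,v\rangle\le\eta t\ \ (1\le j\le N)\}.$$
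The set $\Gamma$ is as announced.

Project $(\bar y,0)$ onto $\{(x,v):\gamma_ix_i+\langle v_i,v\rangle\le c\text{ for } i\le k\}$. The result is
$$(x',v')=\Big(\bar y-\sum_{i\le k}\pi_i\gamma_ie_i,\ -\sum_{i\le k}\pi_iv_i\Big),$$
where the multipliers $\pi_i\ge0$ vanish on inactive constraints. After division by $\nu_k$, the $k$th constraint reads
$$\sum_{i<k}\kappa_{ki}\pi_i+\kappa_{k+1,k}\pi_k\ge1 .$$
By monotonicity, $\sum_{i\le k}\kappa_{ji}\pi_i\ge1$ for all $k<j\le N+1$. For $j\le N$, this says that $(x',v')$ also satisfies the $j$th constraint. For $j=N+1$, it says that $\sum_i\pi_i\ge1$.

Since $L\eta^2=c$, the point $(x',L\eta,v')$ lies in $Q$. Moreover,
$$Ay-(x',L\eta,v')=\sum_{i\le k}\pi_i(\gamma_ie_i,-\eta,v_i)+\eta\Big(\sum_{i\le k}\pi_i-1\Big)(0,1,0).$$
The right side is a nonnegative combination of normals of active constraints. Hence $(x',L\eta,v')=P_QAy$, which proves (3.3).

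It remains to estimate $\|\xi\|$. We have $(1-x)^\mu\le1/(1+\mu x)$ on $[0,1]$ and $\nu_j-\nu_{j+1}=1/(j(j+1))$. Therefore
$$\xi_j^2\le\frac{2\mu+1}{j^2}\Big(\frac{j(j+1)}\mu+\frac1{\nu_j}\Big)=(2\mu+1)\Big(\frac{j+1}{\mu j}+\frac1j+\frac1{N+1-j}\Big).$$
It follows that
$$\frac{\|\xi\|^2}c\le(N+1)(2\mu+1)\Big(\frac{N+\chi_N}\mu+2\chi_N\Big)=s_N,$$
and (3.2) gives the claim.

*Case 3: arbitrary $g$.* We couple the normal coordinate to a chain of the type used in [4, 5]. Put $c_0=1$ and
$$c_j=\Big(1-\frac1{2\tau_j}\Big)c_{j-1},\qquad\gamma_j=\sqrt{\frac{c_{j-1}}{2\tau_j}},\qquad\xi_j=2\tau_j\gamma_j,\qquad c=c_N .$$
Then
$$\gamma_j\xi_j=c_{j-1},\qquad\gamma_j(\xi_j-\gamma_j)=c_j,\qquad\xi_j^2=4\tau_j^2c_j-4\tau_{j-1}^2c_{j-1}.$$
In particular $\|\xi\|^2/c=4\tau_N^2$. Take $A=A_0$, and let $\lambda g$ be the support function of
$$\Sigma=\operatorname{conv}\{0,(\gamma_1e_1,-\eta),\dots,(\gamma_Ne_N,-\eta)\}.$$
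Then $\Gamma$ is as announced, and $I-\mathrm{prox}_{\lambda g}=P_\Sigma$ by Moreau's decomposition.

Let $s$ be the projection of $\bar y$ onto $\operatorname{conv}\{\gamma_je_j:j\le k\}$, and put $\alpha=\langle\bar y-s,s\rangle$. Then $\langle\bar y-s,\gamma_je_j\rangle\le\alpha$ for $j\le k$. Taking $j=k$ and using $s_k\le\gamma_k$, we get $\alpha\ge c_k\ge c$. For $j>k$ we have $\langle\bar y-s,\gamma_je_j\rangle=c_{j-1}\le c_k\le\alpha$.

The vector $Ay-(s,-\eta)=(\bar y-s,L\eta)$ has inner product $\alpha-c\ge0$ with $(s,-\eta)$. Its inner product with every vertex of $\Sigma$ is at most $\alpha-c$. Thus $P_\Sigma Ay=(s,-\eta)$. This is (3.3), and (3.2) completes the proof. □

For the upper bounds we use the following scheme. With $t_k=\tau_k$ it is the optimized gradient method [8], apart from the last step.

**Algorithm 3.2.** *Choose $t_1=1$ and $t_k\ge1$. Set $x_0=z_0=u$ and, for $k\ge1$,*
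$$\begin{cases}y_k=(1-1/t_k)x_{k-1}+z_{k-1}/t_k,\\ x_k=y_k-G(y_k)/L,\\ z_k=z_{k-1}-2t_kG(y_k)/L.\end{cases}$$

We follow the energy argument of [14], but keep the additional term $W$ supplied by the split structure.

**Lemma 3.3.** *Let $x^*=P_\Gamma u$ and $w_k=w(y_k)$. For a problem in $\mathcal P_4$ and $t_k=\tau_k$,*
$$K\|z_N-x^*\|^2+2\tau_N^2\|w_N\|^2+2\sum_{k=1}^N\tau_k\|w_k\|^2\le KR^2\qquad(N\ge1), \tag{3.4}$$
$$\Phi(x_N)\le\frac{LR^2}{(N+1)^2}\qquad(N\ge0). \tag{3.5}$$
*For a problem in $\mathcal P_2$ and $t_k=k$,*
$$K\|z_N-x^*\|^2+2N(N+1)\|w_N\|^2\le KR^2\qquad(N\ge1). \tag{3.6}$$

*Proof.* Write $G_k=G(y_k)$, $W_k=W(y_k)$, $F_k=\Phi(y_k)-\|G_k\|^2/(2L)$ and $F_0=0$. Lemmas 2.1 and 2.2 give $\Phi(x_k)\le F_k$, $0\le W_k\le F_k$, and
$$F_k+W_k\le\langle G_k,x_k-x^*\rangle,\qquad F_k-F_{k-1}\le\langle G_k,x_k-x_{k-1}\rangle\quad(k\ge2).$$
Add these with weights $t_k$ and $t_k^2-t_k$. The second weight is zero for $k=1$. We obtain
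$$\begin{aligned}t_k^2F_k-(t_k^2-t_k)F_{k-1}+t_kW_k&\le t_k\langle G_k,z_{k-1}-x^*\rangle-\frac{t_k^2}L\|G_k\|^2\\&=\frac L4\big(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2\big).\end{aligned} \tag{3.7}$$
For $t_k=\tau_k$, summation gives
$$\frac L4\|z_N-x^*\|^2+\tau_N^2F_N+\sum_{k=1}^N\tau_kW_k\le\frac L4R^2 .$$
This implies (3.4), by Lemma 2.2(ii), and also (3.5) for $N\ge1$. For $N=0$, (3.5) follows from Lemma 2.1.

In $\mathcal P_2$ we have $F_k=W_k$. For $t_k=k$, the left side of (3.7) is then $k(k+1)F_k-(k-1)kF_{k-1}$. Summation and Lemma 2.2(ii) give (3.6). □

**Theorem 3.4.** *For every $L>1$ and $N\ge1$:*

(i) $\mathcal E_N(\mathcal P_1)=\epsilon(4N^2)$;

(ii) $\epsilon(s_N)\le\mathcal E_N(\mathcal P_2)\le\epsilon(2N(N+1))$;

(iii) $\mathcal E_N(\mathcal P_3)=\epsilon(4\tau_N^2)$;

(iv) $\epsilon(4\tau_{N+1}^2)\le\mathcal E_{N+1}(\mathcal P_4)\le(1+3/\sqrt K)\,\epsilon(4\tau_N^2)$.

*The ratio of the bounds in* (ii) *tends to $1$ as $N\to\infty$, uniformly in $L$.*

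*Proof.* The lower bounds follow from Theorem 3.1, Lemma 2.3 and $\mathcal P_3\subset\mathcal P_4$. The last sentence follows from $s_N\sim2N(N+1)$. We prove the upper bounds, with $x^*=P_\Gamma u$.

(i) Here $G(x)=M(x-x^*)$ for a self-adjoint operator $M$ with $P\preceq M\preceq LI$. The formula
$$\pi(L\sin^2\vartheta)=\frac{K\cos2N\vartheta+2N\cot\vartheta\,\sin2N\vartheta}{K+4N^2}$$
defines a polynomial of degree at most $N$ with $\pi(0)=1$. Since $Md=G(u+d)-G(u)$, the point $\hat x=x^*+\pi(M)(u-x^*)$ can be computed with $N$ summed calls. By the Cauchy–Schwarz inequality,
$$t\,\pi(t)^2\le\frac{K^2t+4N^2(L-t)}{(K+4N^2)^2}\qquad(0\le t\le L).$$
Let $v=Pv$ be a unit vector. Then $|\langle v,x\rangle|\le\|Px\|\le\|M^{1/2}x\|$ for all $x$. By the Riesz theorem, $v=M^{1/2}\omega$ for some $\omega$ with $\|\omega\|\le1$. Hence
$$\|\pi(M)v\|^2=\langle\omega,M\pi(M)^2\omega\rangle\le\frac{K^2+4N^2(L-1)}{(K+4N^2)^2}=\epsilon(4N^2)^2 .$$
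Thus $\operatorname{dist}(\hat x,C)=\|P\pi(M)(u-x^*)\|\le\|\pi(M)P\|R\le\epsilon(4N^2)R$.

(ii) Run Algorithm 3.2 with $t_k=k$ and output
$$\hat x=\frac{Kz_N+2N(N+1)x_N}{K+2N(N+1)}.$$
We have $\operatorname{dist}(z_N,C)\le\|z_N-x^*\|$, and $\operatorname{dist}(x_k,C)\le\|w_k\|$ by Lemma 2.2(iii). The bound follows from (3.6) and the convexity of $\operatorname{dist}(\cdot,C)^2$.

(iii) Take $t_k=\tau_k$ and output
$$\hat x=\frac{Kz_N+2\tau_N^2x_N+2\sum_{k\le N}\tau_kx_k}{K+4\tau_N^2}.$$
This is a convex combination, and the same argument applies with (3.4).

(iv) Take $t_k=\tau_k$, make one more call at $z_N$, and output the point with the smallest $l$ among $y_1,\dots,y_N,z_N$. By (3.4), $\|z_k-x^*\|\le R$ for all $k$, so $\|G_k\|/L\le R/\tau_k$. Therefore
$$\sqrt{2l(y_k)}\le\|w_k\|+R/\tau_k,\qquad\sqrt{2l(z_N)}\le\|z_N-x^*\|.$$
Average these inequalities with the weights of (iii) and apply (3.4). This gives
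$$\frac{\sqrt{2l(\hat x)}}R\le\epsilon(4\tau_N^2)+\frac{2\tau_N+2N}{K+4\tau_N^2}\le\epsilon(4\tau_N^2)+\frac3{\sqrt{K+4\tau_N^2}},$$
where we used $N\le2\tau_N$. □

A single projection would reach the hyperplane of Theorem 3.1. We therefore allow separate calls as well, and measure both constraints by
$$\varrho(x)=\sqrt{2l(x)+2h(x)/L}\qquad\text{or}\qquad\Delta(x)=f(x)+g_\lambda(Ax)-\min f-\min g .$$

**Theorem 3.5.** *Let $L\ge2$ and $b=\lfloor\sqrt{L-1}\rfloor$. Consider methods with at most $N\ge0$ summed calls and $m\ge0$ separate calls, in any order, and put $\Lambda=m+1+N/b$.*

(i) *For each such method there are a problem in $\mathcal P_1$ on $\ell^2$ and a starting point with $R>0$ for which*
$$\varrho(\hat x)\ge\frac R{4\Lambda}\qquad\text{and}\qquad\Delta(\hat x)\ge\frac{LR^2}{8\lambda\Lambda^2}.$$

(ii) *One such method gives $\varrho(\hat x)\le6R/\Lambda$ on all of $\mathcal P_4$.*

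*Proof.* (i) Put $J=N+bm$, $r=\lceil2J/b\rceil+1$ and $n=br$. Then $r\le2\Lambda$ and $n-2J\ge b$. Identify $\mathbb R^n$ with the two-sided sequences satisfying $x_{i+n}=-x_i$. The shift $(Zx)_i=x_{i+1}$ is orthogonal. Set
$$D=\frac{I-Z}2,\qquad T=\frac{I-Z^b}2,\qquad S=\frac{I+Z^b}2,$$
and define $B(x,\zeta)=Tx+S\zeta$ on $\mathbb R^n\times\mathbb R^n$. Let $C=\ker B$. Since $BB^*=I$, we have $P=B^*B$.

Telescoping gives $\|Tx\|\le b\|Dx\|$, so
$$\|B(x,\zeta)\|^2\le(b^2+1)\big(\|Dx\|^2+\|\zeta\|^2\big).$$
Hence $M=L(D^*D\oplus I)$ satisfies $P\preceq M\preceq LI$. Take $A=(M-P)^{1/2}$ and $Q=\{0\}$. The problem lies in $\mathcal P_1$ and has $G=M$. Since $D$ is injective, $\Gamma=\{0\}$. Let $u=((1,\dots,1),0)$, so that $R^2=n$.

Let $E_j$ consist of the pairs $(x,\zeta)$ that vanish at the indices $j+1,\dots,n-j$. We have $4D^*D=2I-Z-Z^{-1}$ and
$$4P=\begin{pmatrix}2I-Z^b-Z^{-b}&Z^b-Z^{-b}\\ Z^{-b}-Z^b&2I+Z^b+Z^{-b}\end{pmatrix}.$$
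In each operator acting on $x$, the coefficients sum to zero. It follows that $M(u+E_j)\subset E_{j+1}$ and $P(u+E_j)\subset E_{j+b}$. By Lemma 2.3, it suffices to bound $\varrho$ and $\Delta$ at any $y=(x,\zeta)\in u+E_J$.

For $J<i\le J+b$ we have $x_i=1$ and $x_{i+n}=-1$, so $\sum_{s=0}^{r-1}(Tx)_{i+sb}=1$. These $b$ progressions partition the indices modulo $n$. By the Cauchy–Schwarz inequality,
$$\|Tx\|^2\ge\frac br=\frac{R^2}{r^2}\ge\frac{R^2}{4\Lambda^2}. \tag{3.8}$$
Now $\varrho(y)^2=\frac KL\|By\|^2+\|Dx\|^2+\|\zeta\|^2$ and $K/L\ge\frac12$. Hence
$$\|Tx\|\le\|By\|+\|\zeta\|\le\sqrt3\,\varrho(y),$$
and (3.8) gives the first bound. If $y\notin C$, then $\Delta(y)=\infty$. If $y\in C$, then
$$2\lambda\Delta(y)=\langle y,My\rangle\ge L\|\zeta\|^2\ge L\|Tx\|^2,$$
and (3.8) gives the second bound.

(ii) Using only the summed calls, (3.5) gives
$$\varrho(x_N)\le\sqrt{2\Phi(x_N)}\le\frac{4bR}{N+1},$$
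because $L\le5b^2$. A separate call simulates a summed call for the rescaled data $f$, $g(\sqrt L\,\cdot)/L$ and $A/\sqrt L$. For these data $\Phi$ becomes $\varphi+\psi/L$, the set $\Gamma$ is unchanged, and the constant (2.1) is at most $2$. Thus (3.5) gives $\varrho\le2R/(m+1)$ after $m$ separate calls. The smaller of the two guarantees is at most $6R/\Lambda$. □

**Corollary 3.6.** *Let $L\ge2$, $m\ge1$ and $\varepsilon,R_0>0$. Let $N^*$ be the least number of summed calls with which a method, allowed $m$ separate calls, guarantees $\Delta(\hat x)\le\varepsilon$ for all problems in $\mathcal P_4$ on $\ell^2$ with $R\le R_0$. Then*
$$\lfloor\sqrt{L-1}\rfloor\left(R_0\sqrt{\frac L{8\lambda\varepsilon}}-m-1\right)\le N^*\le\frac{LR_0}{\sqrt{\lambda\varepsilon}} .$$

*Proof.* The example in Theorem 3.5(i) is linear, so we may scale $u$ to have $R=R_0$. This gives the lower bound.

For the upper bound, run Algorithm 3.2 with $t_k=\tau_k$. Put $p=\nabla\varphi(x_N)$ and $q=(I-\mathrm{prox}_{\lambda g})Ax_N$. One separate call gives $\hat x=x_N-p=\mathrm{prox}_{\lambda f}x_N$. Since $Pp=p$, we have $\|Ap\|^2\le K\|p\|^2$. By Lemmas 2.1 and 2.2(i),
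$$\begin{aligned}\lambda\Delta(\hat x)&=\varphi(x_N)-\tfrac12\|p\|^2+\psi(x_N-p)\\&\le\Phi(x_N)-\tfrac12\|p\|^2+\sqrt K\|p\|\|q\|+\tfrac K2\|p\|^2\\&\le\Phi(x_N)+\tfrac K2\big(\|p\|^2+\|q\|^2\big)\le L\Phi(x_N).\end{aligned}$$
Now apply (3.5) with $N=\lfloor LR_0/\sqrt{\lambda\varepsilon}\rfloor$. □

**Remark 3.7.** For $f=\iota_C$, the results of Beck and Teboulle [2] give $\Delta\le\|A\|^2R^2/(2\lambda N)$ for the CQ (projected gradient) iteration and $\Delta\le2\|A\|^2R^2/(\lambda(N+1)^2)$ for its accelerated form. For fixed $m$ and small $\varepsilon$, Corollary 3.6 therefore shows a loss of order $\|A\|$ against the accelerated form. The proof of Theorem 3.5(ii) shows that, for the residual $\varrho$, the loss disappears once the second term of (1.2) is divided by $L$. That weight requires an estimate of $\|A\|$, which (1.3) was designed to avoid.

## 4. Examples and Numerical Results

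The numbers in this section come from the formulas above.

**Example 4.1.** The $5\times5$ test matrix in [10] has norm between $39$ and $43$. To obtain a problem of that size, take $N=4$ and $L=1601$ in Case 1 of Theorem 3.1. Then $C=\{y\in\mathbb R^5:y_5=0\}$, $Q=\{0\}$, $u=(1,1,1,1,10)$, and
$$A=\sqrt{1601}\,\operatorname{diag}\Big(\sqrt3,\sqrt{15},\sqrt{35},\sqrt{\tfrac{22414}{201}}\Big)\begin{pmatrix}\frac12&-\frac16&0&0&0\\0&\frac16&-\frac1{10}&0&0\\0&0&\frac1{10}&-\frac1{14}&0\\0&0&0&\frac1{14}&-\frac{10}{1601}\end{pmatrix}.$$
The only solution is $0$, at distance $\sqrt{104}\approx10.2$ from $u$. The two directions at $u$ are
$$\nabla\varphi(u)=(0,0,0,0,10),\qquad\nabla\psi(u)=(800.5,0,0,0,-10).$$
Almost all of the error lies in the fifth coordinate. Yet the first four steps of (1.3) from $x_0=x_1=u$ leave that coordinate equal to $10$, for every choice of parameters.

By Theorem 3.4(i), guaranteeing $\operatorname{dist}(\hat x,C)\le\varepsilon R$ on all problems of $\mathcal P_1$ in $\ell^2$, for $0<\varepsilon<1$, takes exactly
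$$\Big\lceil\tfrac12\sqrt{(L-1)(\varepsilon^{-2}-1)}\Big\rceil$$
summed calls. Table 1 compares this with the number $\lceil2/\varepsilon\rceil-1$ of separate calls that suffices for the stronger requirement $\varrho(\hat x)\le\varepsilon R$.

**Table 1.** Worst-case numbers of calls on affine problems

| Calls | $\varepsilon=0.5$ | $\varepsilon=0.1$ | $\varepsilon=0.01$ |
|---|---|---|---|
| Summed, $\sqrt{L-1}=1$ (exact) | 1 | 5 | 50 |
| Summed, $\sqrt{L-1}=40$ (exact) | 35 | 199 | 2000 |
| Summed, $\sqrt{L-1}=1000$ (exact) | 867 | 4975 | 49998 |
| Separate, any $L$ (sufficient) | 3 | 19 | 199 |
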